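\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eee}{{\rm e}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pos}{pos}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sylvester's problem for log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sylvester problem, log-concave distribution, Blaschke--Groemer inequality, random polytope, radial transport}
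\subjclass[2020]{Primary: 60D05, 52A22; Secondary: 52A40}

\begin{abstract}
Let $X_1,\ldots,X_n$ be i.i.d.\ with a log-concave density on $\R^d$, where $d\geq 2$ and $n\geq d+1$. We prove that the expected probability content of their convex hull is minimal exactly for the uniform distributions on ellipsoids, in two settings:
\begin{itemize}
\item[(i)] among centrally symmetric log-concave densities, for every $n$;
\item[(ii)] among all log-concave densities, for $n\geq Cd\log d$, where $C$ is an absolute constant.
\end{itemize}
In particular, $d+2$ points with a centrally symmetric log-concave density form a simplex with probability at least Kingman's value for the ball. Without symmetry, the inequality holds for every $n$ at the cost of one additional point. The inequalities extend to densities $\varphi^{-(d+1)}$ with $\varphi$ convex, and in (ii) the exponent $d+1$ cannot be lowered.
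\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ random points in $\R^d$, $d\geq2$, with an absolutely continuous distribution $\mu$. Write $[X_1,\ldots,X_n]$ for the convex hull of the first $n\geq d+1$ of them and put
$$
q_n(\mu):=\E\,\mu([X_1,\ldots,X_n])=\P\big[X_{n+1}\in[X_1,\ldots,X_n]\big].
$$
By Efron's identity~\cite{efron}, the polytope $[X_1,\ldots,X_{n+1}]$ has $(n+1)(1-q_n(\mu))$ vertices on average. The case $n=d+1$ is Sylvester's problem, which asks for
$$
p_d(\mu):=\P\big[[X_1,\ldots,X_{d+2}]\text{ is a simplex}\big]=(d+2)\,q_{d+1}(\mu)
$$
and for the distributions at which this probability is extremal.

For the uniform distribution on a convex body $K$ we write $q_n(K)$ and $p_d(K)$. Here the minimum is classical. Blaschke~\cite{blaschke} (for $d=2$, $n=3$) and Groemer~\cite{groemer1,groemer2} proved that
\begin{equation}\label{eq:groemer}
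q_n(K)\geq q_n(\bB^d),\qquad\text{with equality if and only if $K$ is an ellipsoid,}
\end{equation}
where $\bB^d$ is the unit ball. The value $p_d(\bB^d)$ was found by Kingman~\cite{kingman}. Recently, Irlbeck and Kabluchko~\cite{irlbeck_kabluchko} showed that, among convex bodies, ellipsoids also maximize the probability that any given number of uniform points are in convex position.

Gusakova and Kabluchko~\cite{gusakova_kabluchko} computed $p_d(\mu)$ for the normal, beta and beta prime distributions. Their values lie on both sides of Kingman's. In the plane, the disk gives $35/(12\pi^2)\approx0.296$. The normal distribution gives about $0.351$, and the densities proportional to $(1-\|x\|^2)^{1/2}$ and $(1+\|x\|^2)^{-2}$ give about $0.313$ and exactly $0.4$. On the other hand, the density proportional to $(1-\|x\|^2)^{-1/2}$ gives $0.25$. This raises the question of which property of a distribution is responsible for~\eqref{eq:groemer}. Log-concavity is the natural candidate.

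The known extensions of~\eqref{eq:groemer} to densities, due to Paouris and Pivovarov~\cite{pp1,pp2}, concern the \emph{volume} of the convex hull. They do not control its $\mu$-measure, which lacks the convexity property used in Steiner symmetrization. For log-concave $\mu$, the quantity $q_n(\mu)$ has been studied in connection with threshold phenomena; see~\cite{bgp}. Giannopoulos and Tziotziou~\cite{gt} showed that $\exp(Cd\log d)$ points capture almost all of the mass as $d\to\infty$, and Pafis~\cite{pafis} proved that $1-q_n(\mu)\leq C_d\,n^{-2/(d+1)}$. These estimates have the right order but do not identify the extremal distribution.

\vspace*{2mm}
We prove the sharp inequality $q_n(\mu)\geq q_n(\bB^d)$, with its equality cases, for centrally symmetric log-concave $\mu$ and all $n\geq d+1$, and for arbitrary log-concave $\mu$ and $n\geq Cd\log d$. For arbitrary log-concave $\mu$ and smaller $n$ we obtain the weaker bound $q_{n+1}(\mu)\geq q_n(\bB^d)$; the sharp inequality in that range remains open. The idea is to move the mass of $\mu$ along rays until it fills a convex body uniformly. Under this map every simplex bulges away from the centre, and $q_n(\mu)$ exceeds its value for the convex body by at least the expectation of a signed sum of bulges.

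The theorems are formulated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Results}\label{sec:results}

\subsection{Notation}
Throughout, $d\geq2$. We write $\|\cdot\|$ for the Euclidean norm, $\bS^{d-1}$ for the unit sphere, $\vol$ for the Lebesgue measure and $\pos$ for the positive hull, and we put $\kappa_d=\vol(\bB^d)$. The \emph{depth} of a point $o$ with respect to $\mu$ is the infimum of the $\mu$-measures of the closed half-spaces containing $o$.

Let $\cM_d$ be the class of probability measures on $\R^d$ with a density of the form
$$
f=\varphi^{-(d+1)},\qquad \varphi:\R^d\to(0,\infty]\ \text{ convex}.
$$
These are the absolutely continuous $(-1)$-concave measures of Borell~\cite{borell}. The class contains all log-concave densities $f=\eee^{-\psi}$, because $\eee^{\psi/(d+1)}$ is convex. We denote by $\Omega$ the interior of $\{\varphi<\infty\}$ and may assume that $\varphi=\infty$ outside $\Omega$.

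We call $\mu$ a \emph{projective ellipsoid} if it is the image of the uniform distribution on an open ellipsoid under a nonsingular projective map whose denominator is positive on that ellipsoid. Then $\mu\in\cM_d$ and $\varphi$ is affine on $\Omega$. Such maps preserve convex hulls, so $q_n(\mu)=q_n(\bB^d)$.

\subsection{Symmetric distributions}

\begin{theorem}[Sylvester problem for symmetric distributions]\label{theo:symmetric}
Let $\mu\in\cM_d$ be centrally symmetric; for instance, let $\mu$ have an even log-concave density. Then, for every $n\geq d+1$,
\begin{equation}\label{eq:main}
q_n(\mu)\geq q_n(\bB^d),
\end{equation}
with equality if and only if $\mu$ is the uniform distribution on an ellipsoid. In particular,
$$
p_d(\mu)\geq p_d(\bB^d)=\frac{d+2}{2^d}\binom{d+1}{(d+1)/2}^{d+1}\binom{(d+1)^2}{(d+1)^2/2}^{-1}.
$$
\end{theorem}

\begin{example}[Beta-type distributions]
The theorem covers the normal distribution, the beta densities proportional to $(1-\|x\|^2)^\beta$ with $\beta\geq0$, and the beta prime densities proportional to $(1+\|x\|^2)^{-\beta}$ with $\beta\geq(d+1)/2$. It also covers the normalized restrictions of all these densities to arbitrary convex bodies symmetric about the origin.
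\end{example}

\subsection{Distributions without symmetry}

\begin{theorem}[Blaschke--Groemer inequality without symmetry]\label{theo:general}
There is an absolute constant $C$ with the following property. Let $\mu\in\cM_d$ and $n\geq d+1$, and assume that
\begin{itemize}
\item[(a)] $n\geq Cd\log d$, or
\item[(b)] some point has depth at least $\frac12-d^{-Cd}$.
\end{itemize}
Then~\eqref{eq:main} holds, with equality if and only if $\mu$ is a projective ellipsoid. If $\mu$ is log-concave, equality holds if and only if $\mu$ is the uniform distribution on an ellipsoid.
\end{theorem}

Thus, under (a), uniform distributions on ellipsoids are the only log-concave maximizers of the expected number of vertices of $[X_1,\ldots,X_{n+1}]$. Condition (b) holds within total variation distance $d^{-Cd}$ of any centrally symmetric measure. Hence ellipsoids are local minimizers of $q_n$ in $\cM_d$ for every $n$.

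\begin{example}[The worst-case threshold]
Let $d\to\infty$ and let $n=n(d)$ satisfy $d\,n^{-2/d}\to2x\in(0,\infty)$. Bonnet, Kabluchko and Turchi~\cite{bkt} proved that $q_n(\bB^d)\to\eee^{-x}$. By Theorem~\ref{theo:general},
$$
\min\{q_n(\mu):\mu\text{ has a log-concave density on }\R^d\}\longrightarrow\eee^{-x}.
$$
This is the sharp form of the bound $\exp(Cd\log d)$ from~\cite{gt}.
\end{example}

\begin{example}[Spherical polytopes]
Consider the uniform distribution on a spherically convex body in an open half of $\bS^d$. Gnomonic projection turns it into a density proportional to $(1+\|x\|^2)^{-(d+1)/2}$ on a convex set, which belongs to $\cM_d$. So, under (a), the spherical convex hull of $n+1$ such points has on average strictly fewer vertices than the convex hull of $n+1$ uniform points in $\bB^d$.
\end{example}

The next theorem needs neither symmetry nor a large sample. Let $U_1,U_2,\ldots$ be i.i.d.\ uniform in $\bB^d$.

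\begin{theorem}[Inequalities for all sample sizes]\label{theo:all_n}
Let $\mu\in\cM_d$.
\begin{itemize}
\item[(a)] For all $o\in\Omega$, $n\geq d$ and $t\geq0$,
$$
\P\big[\mu([o,X_1,\ldots,X_n])>t\big]\geq\P\big[\vol([0,U_1,\ldots,U_n])>t\kappa_d\big].
$$
Consequently, $q_{n+1}(\mu)\geq q_n(\bB^d)$ for all $n\geq d+1$.
\item[(b)] For all $n\geq d+2$,
$$
\P[X_1,\ldots,X_{n+1}\text{ are in convex position}]\leq\P[U_1,\ldots,U_n\text{ are in convex position}].
$$
\item[(c)] We have $p_d(\mu)\geq 2(d+1)\kappa_d^{-1}\,\E\vol([0,U_1,\ldots,U_d])$. In the plane, $p_2(\mu)\geq32/(12\pi^2)$.
\end{itemize}
\end{theorem}

\subsection{Further results and conjectures}
The exponent $d+1$ in the definition of $\cM_d$ cannot be lowered in Theorem~\ref{theo:general}.

\begin{proposition}\label{prop:exponent}
Let $0<\alpha<d+1$ and $n\geq d+1$. If $\varepsilon>0$ is sufficiently small, then the distribution $\mu$ with density proportional to $(1+\varepsilon x_1)^{-\alpha}$ on $\bB^d$ satisfies $q_n(\mu)<q_n(\bB^d)$.
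\end{proposition}

In each dimension, Theorem~\ref{theo:general} leaves finitely many sample sizes undecided for non-symmetric $\mu$. One of them is $n=d+1$, where in the plane we reach $32/35$ of the value for the disk.

\begin{conjecture}
Inequality~\eqref{eq:main} holds for all $\mu\in\cM_d$ and all $n\geq d+1$.
\end{conjecture}

\section{Proofs}\label{sec:proofs}

We fix $\mu\in\cM_d$ and begin by choosing a centre.

\begin{lemma}\label{lm:centre}
There is $c>0$ such that $\varphi(x)\geq c(1+\|x\|)$ for all $x$. Moreover, some point has depth at least $1/\eee$.
\end{lemma}

\begin{proof}
The function $(x,t)\mapsto t\varphi(x/t)$ is convex on $\R^d\times(0,\infty)$. Hence the set $K=\{(x,t):t>0,\ t\varphi(x/t)\leq1\}$ is convex. For a Borel set $A\subseteq\R^d$, the part of $K$ on which $x/t\in A$ has volume
$$
\int_A\int_0^{1/\varphi(x)}t^d\,\dd t\,\dd x=\frac{\mu(A)}{d+1}.
$$
A convex set of finite positive volume is bounded. Since $(x,1)/\varphi(x)\in K$ for $x\in\Omega$, the first claim follows.

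Let $(z,s)$ be the centroid of $K$. By Gr\"unbaum's inequality~\cite{grunbaum}, every half-space containing $(z,s)$ contains at least the fraction $1/\eee$ of the volume of $K$. Applying this to half-spaces bounded by linear hyperplanes shows that $z/s$ has depth at least $1/\eee$.
\end{proof}

Points of positive depth belong to $\Omega$. From now on we assume that $0\in\Omega$ and define
$$
\Phi(x):=\Big(d\int_0^1s^{d-1}f(sx)\,\dd s\Big)^{-1/d},\qquad T(x):=\frac{x}{\Phi(x)},\qquad L:=T(\Omega).
$$
Up to scaling, $L$ is the convex set introduced by Ball~\cite{ball} for log-concave densities; see Bobkov~\cite{bobkov} for heavier tails. The map $T$ was used by Milman and Sodin~\cite{milman_sodin} to transfer isoperimetric inequalities. What matters for us is its action on convex hulls, described in part (b) below.

\begin{lemma}\label{lm:transport}
\textup{(a)} The set $L$ is open, bounded and convex, and has volume $1$. The map $T:\Omega\to L$ is a bijection which sends $\mu$ to the uniform distribution $\nu$ on $L$.

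\textup{(b)} Define $g:L\to(0,\infty)$ by $g(Tx)=1/\Phi(x)$. Let $x_1,\ldots,x_k\in\Omega$ and $y_i=Tx_i$. For convex weights $\lambda_1,\ldots,\lambda_k$ put $y_\lambda=\sum\lambda_iy_i$ and $g_\lambda=\sum\lambda_ig(y_i)$. Then there is $r=r(\lambda)\geq1$ such that
\begin{equation}\label{eq:r}
T(y_\lambda/g_\lambda)=ry_\lambda,\qquad g(ry_\lambda)=rg_\lambda.
\end{equation}
Moreover, $g$ is concave and
\begin{equation}\label{eq:inclusion}
T([0,x_1,\ldots,x_k])\supseteq[0,y_1,\ldots,y_k].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:centre} and since $0\in\Omega$, we have $0<\Phi<\infty$. The substitution $s=1/t$ gives
$$
\Phi(x)^{-d}=d\int_1^\infty\big(t\varphi(x/t)\big)^{-(d+1)}\dd t.
$$
By the Borell--Brascamp--Lieb inequality~\cite{borell,brascamp_lieb}, the function $x\mapsto(\int\psi(x,t)^{-(d+1)}\dd t)^{-1/d}$ is convex whenever $\psi:\R^d\times\R\to(0,\infty]$ is convex. Hence $\Phi$ is convex. So is
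$$
\|x\|_L:=\lim_{t\to\infty}\frac{\Phi(tx)}t=\Big(d\int_0^\infty s^{d-1}f(sx)\,\dd s\Big)^{-1/d},
$$
which is finite, and positive for $x\neq0$ by Lemma~\ref{lm:centre}. For $u\in\bS^{d-1}$ we have $\|T(tu)\|^d=d\int_0^ts^{d-1}f(su)\,\dd s$. Thus, on each ray from the origin, $T$ is an increasing bijection from $\Omega$ onto $\{\|\cdot\|_L<1\}$. Integration in polar coordinates proves (a).

Since $y_i=g(y_i)x_i$, the point $x=y_\lambda/g_\lambda$ is the convex combination of $x_1,\ldots,x_k$ with weights $\lambda_ig(y_i)/g_\lambda$. The convexity of $\Phi$ gives
$$
\Phi(x)\leq\sum_{i=1}^k\frac{\lambda_ig(y_i)}{g_\lambda}\,\Phi(x_i)=\frac1{g_\lambda}.
$$
So~\eqref{eq:r} holds with $r=1/(g_\lambda\Phi(x))\geq1$. It follows that $[0,y_\lambda]\subseteq[0,Tx]=T([0,x])$, which proves~\eqref{eq:inclusion}.

If $y_\lambda\neq0$, then $y_\lambda=T(sx)=g(y_\lambda)sx$ for some $s\in(0,1]$, and hence $g(y_\lambda)=g_\lambda/s\geq g_\lambda$. If $y_\lambda=0$, then $g(y_\lambda)=rg_\lambda\geq g_\lambda$. Thus $g$ is concave.
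\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:all_n}]
We use the following theorem of Paouris and Pivovarov~\cite{pp1,pp2}. If $Y_1,\ldots,Y_n$ are independent and have densities bounded by $1$, then $\vol([0,Y_1,\ldots,Y_n])$ stochastically dominates $\vol([0,U_1,\ldots,U_n])/\kappa_d$.

(a) Take $o$ as the origin and put $Y_i=TX_i$. By Lemma~\ref{lm:transport},
$$
\mu([0,X_1,\ldots,X_n])\geq\vol([0,Y_1,\ldots,Y_n]),
$$
and the first claim follows. For the second, condition on $X_{n+1}=o$.

(b) Condition on $X_{n+1}$, take it as the origin and put $Y_i=TX_i$. If one of $Y_1,\ldots,Y_n$, say $Y_j$, lies in the convex hull of the others, then by~\eqref{eq:inclusion} $X_j$ is not a vertex of $[X_1,\ldots,X_{n+1}]$. So the conditional probability of convex position is at most the probability that $n$ uniform points in $L$ are in convex position. By~\cite[Theorem~1]{irlbeck_kabluchko}, the latter is at most its value for $\bB^d$.

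(c) The number $p_d(\mu)$ is the expected number of non-vertices among $d+2$ points. Condition on the point with the smallest first coordinate and take it as the origin. The other $d+1$ points are i.i.d.\ with law $\mu$ conditioned on a half-space, whose measure we call $m$. Their images $Y_i$ under $T$ are uniform on the part of $L$ in this half-space. By~\eqref{eq:inclusion}, the conditional expected number of non-vertices is at least
$$
\frac{d+1}m\,\E\vol([0,Y_1,\ldots,Y_d]).
$$
Multiplying the $Y_i$ by independent random signs does not change the volume of this simplex, and makes the points uniform on a set of volume $2m$. By the theorem quoted above and scaling, the expectation is at least $2m\kappa_d^{-1}\E\vol([0,U_1,\ldots,U_d])$. Finally, for $d=2$ we have $\E\vol([0,U_1,U_2])=\frac12\cdot(\frac23)^2\cdot\frac2\pi=\frac4{9\pi}$.
\end{proof}

For Theorems~\ref{theo:symmetric} and~\ref{theo:general} we must remove the origin from the convex hull. Let $y_1,\ldots,y_d\in L$ be linearly independent and $x_i=T^{-1}y_i$. Define the \emph{bulge}
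$$
b(y_1,\ldots,y_d):=\mu([0,x_1,\ldots,x_d])-\nu([0,y_1,\ldots,y_d]).
$$
By~\eqref{eq:r}, the set $T([0,x_1,\ldots,x_d])$ is the union of the segments $[0,r(\lambda)y_\lambda]$. Therefore
\begin{equation}\label{eq:bulge}
b(y_1,\ldots,y_d)=\nu([0,y_1,\ldots,y_d])\int_\Delta\big(r(\lambda)^d-1\big)\,\dd\lambda\geq0,
\end{equation}
where $\dd\lambda$ is the uniform probability measure on the simplex $\Delta$ of convex weights. Let $F(y_1,\ldots,y_d)$ be the $\nu$-measure of the half-space which contains $0$ and has $y_1,\ldots,y_d$ on its boundary. In what follows $Y_i=TX_i$, and inside expectations $b$ and $F$ are evaluated at $Y_1,\ldots,Y_d$.

\begin{lemma}\label{lm:comparison}
For every $n\geq d+1$,
$$
q_n(\mu)\geq q_n(L)+\binom nd\,\E\Big[b\cdot\big(F^{n-d}-(1-F)^{n-d}\big)\Big].
$$
\end{lemma}

\begin{proof}
Almost surely, the points $0,Y_1,\ldots,Y_n$ are in general position. Let $I$ run through the index sets of the facets $[Y_I]=[Y_i:i\in I]$ of $P=[Y_1,\ldots,Y_n]$. Put $\epsilon_I=1$ if $0$ and $P$ lie on the same side of the facet hyperplane, and $\epsilon_I=-1$ otherwise. Then $\nu(P)=\sum_I\epsilon_I\,\nu([0,Y_I])$. The simplices $[X_I]$ need not be facets of $[X_1,\ldots,X_n]$. Nevertheless, we claim that
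\begin{equation}\label{eq:indicator}
\ind_{[X_1,\ldots,X_n]}\geq\sum_I\epsilon_I\,\ind_{[0,X_I]}\qquad\text{almost everywhere.}
\end{equation}

Each $X_i$ is a positive multiple of $Y_i$, so $\pos(X_I)=\pos(Y_I)$. If $0\in P$, these cones tile $\R^d$ and $0\in[X_1,\ldots,X_n]$, which gives~\eqref{eq:indicator}. If $0\notin P$, almost every ray from the origin lies either in none of the cones or in exactly two. In the latter case their index sets $I^+$ and $I^-$ have signs $+1$ and $-1$. On such a ray the right-hand side of~\eqref{eq:indicator} is at most $1$, and it is nonzero only between the points where the ray meets $[X_{I^-}]$ and $[X_{I^+}]$. Both points belong to $[X_1,\ldots,X_n]$, so~\eqref{eq:indicator} holds again.

Integrating~\eqref{eq:indicator} gives $\mu([X_1,\ldots,X_n])\geq\nu(P)+\sum_I\epsilon_I\,b(Y_I)$. Conditionally on $d$ of the points $Y_i$, they span a facet with sign $+1$ with probability $F^{n-d}$, and a facet with sign $-1$ with probability $(1-F)^{n-d}$. It remains to take expectations.
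\end{proof}

If $\mu$ is symmetric about the origin, then $F\geq1/2$, and~\eqref{eq:main} already follows from~\eqref{eq:groemer}. In general, we have to compare the bulges of simplices with $F<1/2$ to those of simplices with large $F$. Both will be measured by the deviation of $g$ from an affine function. Since $g$ is concave, there is a linear functional $\ell$ such that
$$
v:=1+\ell-g/g(0)\geq0\quad\text{on }L.
$$
The function $v$ is convex and $v(0)=0$. In terms of $v$, the second identity in~\eqref{eq:r} reads
\begin{equation}\label{eq:r_v}
r-1=r\sum_{i}\lambda_iv(y_i)-v(ry_\lambda).
\end{equation}

\begin{lemma}\label{lm:key}
There is an absolute constant $C_0$ such that, if the origin has depth at least $1/\eee$, then
$$
\E\,b\leq d^2\,\E\,v(Y_1)\qquad\text{and}\qquad\E\big[b\,\ind_{\{F\geq3/4\}}\big]\geq d^{-C_0d}\,\E\,v(Y_1).
$$
\end{lemma}

\begin{proof}
By~\eqref{eq:r_v}, we have $r^d-1\leq d\,r^d(1-1/r)\leq d\,r^d\max_iv(y_i)$. Thus~\eqref{eq:bulge} gives
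$$
b\leq d\,\mu([0,x_1,\ldots,x_d])\max_iv(y_i)\leq d\sum_iv(y_i),
$$
which proves the first bound. We prove the second in five steps, writing $a\gtrsim a'$ if $a\geq d^{-cd}a'$ with an absolute constant $c$.

\smallskip
\emph{Step 1: Normalization.} The map $T$ preserves half-spaces through the origin, so the origin has depth at least $1/\eee$ for $\nu$ as well. In particular, $F\geq1/\eee$. Let a nonzero linear functional have range $(-a,a')$ on $L$. The part of $L$ where it is positive contains a homothetic copy of $L$ with ratio $a'/(a+a')$. Hence $(1+a/a')^{-d}\leq1-1/\eee$, which implies $a'\leq3da$. Therefore $-L\subseteq3dL$.

Since $g>0$, we have $\ell>-1$ on $L$. Consequently $\ell\leq3d$ and $0\leq v\leq4d$ on $L$. Applying John's theorem to $L\cap(-L)$, we choose the scalar product on $\R^d$ so that
$$
\bB^d\subseteq\overline L\subseteq R\,\bB^d,\qquad R:=3d^{3/2}.
$$
This does not affect $\nu$, $b$, $F$, $r$ or $v$. For the rest of this proof $\vol$ refers to the new scalar product, so that $\kappa_d\leq\vol(L)\leq R^d\kappa_d$. The gauge $\|\cdot\|_L$ is $1$-Lipschitz and takes values in $[1/R,1]$ on $\bS^{d-1}$.

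\smallskip
\emph{Step 2: A lower bound for the bulge.} The functions
$$
\gamma(\lambda):=\sum_i\lambda_iv(y_i)-v(y_\lambda),\qquad\delta(\lambda):=1-\|y_\lambda\|_L
$$
are concave and nonnegative on $\Delta$. The convex function $t\mapsto v(ty_\lambda)$ takes values in $[0,4d]$ on the interval $[1,1/\|y_\lambda\|_L)$, which contains $r$ and has length at least $\delta$. Hence $v(ry_\lambda)-v(y_\lambda)\leq4d(r-1)/\delta$. By~\eqref{eq:r_v}, it follows that $r-1\geq\gamma-4d(r-1)/\delta$, and so
$$
r^d-1\geq d(r-1)\geq\gamma\delta/5.
$$
Fix $\lambda^0\in\Delta$. On the set $\frac12(\lambda^0+\Delta)$, which has measure $2^{1-d}$, we have $\gamma\delta\geq\gamma(\lambda^0)\delta(\lambda^0)/4$. Also, $\nu([0,y_1,\ldots,y_d])\geq(2dR)^{-d}|\det(y_1,\ldots,y_d)|$. By~\eqref{eq:bulge},
\begin{equation}\label{eq:b_lower}
b(y_1,\ldots,y_d)\gtrsim|\det(y_1,\ldots,y_d)|\,\gamma(\lambda^0)\,\delta(\lambda^0).
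\end{equation}

\smallskip
\emph{Step 3: Short chords near the boundary.} Put $\omega_0=1/(200dR^2)$ and $\eta=\omega_0^2$. Call a pair $(y_1,y_2)$ \emph{admissible} if
$$
y_i=u_i/s_i,\qquad s_i=\|u_i\|_L+\eta t_i,\qquad i=1,2,
$$
where $u_1,u_2\in\bS^{d-1}$ enclose an angle $2\omega$ with $\omega\in[\omega_0,2\omega_0]$, and $(t_1,t_2)$ belongs to
$$
A:=\{(t_1,t_2)\in(0,3)^2:t_1+t_2\geq2\cos\omega_0\}.
$$
For such a pair, $1/R\leq s_i\leq2$ and $1-3\eta R\leq\|y_i\|_L<1$. Moreover,
$$
\frac{\omega_0}2\leq\|y_1\|\sin2\omega\leq\|y_1-y_2\|\leq\frac{\|u_1-u_2\|}{s_1}+\frac{|s_1-s_2|}{s_1s_2}\leq11\omega_0R^2.
$$

We claim that the line through $y_1$ and $y_2$ misses $(1-\frac1{8d})L$. Consider the convex function $N(\tau)=\|y_1+\tau(y_2-y_1)\|_L$. On $[0,1]$ it is at least $1-3\eta R-11\omega_0R^2$. If $\tau>1$ and $N(\tau)<1$, then $\tau-1\leq4R/\omega_0$, and
$$
N(\tau)\geq N(1)+(\tau-1)(N(1)-N(0))\geq1-3\eta R-12\omega_0R^2.
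$$
The case $\tau<0$ is analogous. Hence $N\geq1-15\omega_0R^2>1-\frac1{8d}$ everywhere, as claimed. By separation, the line lies in the boundary of an open half-space $W$ with $\nu(W)\geq(1-\frac1{8d})^d\geq7/8$.

Let $u=(u_1+u_2)/(2\cos\omega)\in\bS^{d-1}$ and $\lambda^0=(s_1,s_2,0,\ldots,0)/(s_1+s_2)$. Then
\begin{equation}\label{eq:bisector}
y_{\lambda^0}=\frac us,\qquad\text{where}\quad s=\frac{s_1+s_2}{2\cos\omega}\geq\|u\|_L+\eta.
\end{equation}
In particular, $\delta(\lambda^0)\geq\eta/2$. We write $\Gamma(y_1,y_2):=\gamma(\lambda^0)\geq0$.

\smallskip
\emph{Step 4: Completing a chord to a simplex.} Condition on $(Y_1,Y_2)=(y_1,y_2)$, an admissible pair, and let $k=100d$. We use a sampling argument in the spirit of Clarkson and Shor~\cite{clarkson_shor}. With probability at least $(7/8)^k\geq\eee^{-14d}$, the points $Y_3,\ldots,Y_{k+2}$ all lie in $W$. In this case $[y_1,y_2]$ is a face of $[Y_1,\ldots,Y_{k+2}]$, and so it is contained in a facet. Using the union bound, $\binom k{d-2}\leq(100\eee)^d\leq\eee^{6d}$ and $1-F<3/4$, we get
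$$
\eee^{-14d}\leq\binom k{d-2}\E\big[F^{k-d+2}+(1-F)^{k-d+2}\big]\leq\eee^{6d}\big(\P[F\geq3/4]+2(3/4)^{99d}\big).
$$
Since $(3/4)^{99}\leq\eee^{-28}$, this gives $\P[F\geq3/4]\geq\eee^{-21d}$.

Next, $|\det(Y_1,\ldots,Y_d)|\geq\frac14\omega_0D$. Here $D=D_3\cdots D_d$ (so $D=1$ if $d=2$), and $D_j$ is the distance from $Y_j$ to the linear hull of $Y_1,\ldots,Y_{j-1}$. For every hyperplane, some point of $\overline L$ has distance at least $1$ from it. Comparison with a cone shows that the one-dimensional marginals of $\nu$ have densities at most $d$. So, given the preceding points, $D_j\leq t$ has probability at most $2dt$, and $D_j^{-1/2}$ has mean at most $\sqrt{8d}$. By Markov's inequality,
$$
\P\big[D\leq\tfrac14\eee^{-42d}(8d)^{-d}\big]\leq\tfrac12\eee^{-21d}.
$$
Combining these estimates with~\eqref{eq:b_lower}, we obtain for every admissible pair
\begin{equation}\label{eq:conditional}
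\E\big[b\,\ind_{\{F\geq3/4\}}\,\big|\,Y_1=y_1,Y_2=y_2\big]\gtrsim\Gamma(y_1,y_2).
\end{equation}

\smallskip
\emph{Step 5: Averaging over the chords.} Let $\sigma$ be the uniform distribution on $\bS^{d-1}$. For $\theta\in\bS^{d-1}$ and $t>0$ put
$$
h(\theta,t):=(\|\theta\|_L+\eta t)\;v\Big(\frac\theta{\|\theta\|_L+\eta t}\Big),\qquad H(t):=\int h(\theta,t)\,\sigma(\dd\theta).
$$
Both are nonincreasing in $t$, because $v$ is convex and $v(0)=0$. For an admissible pair, \eqref{eq:bisector} yields
$$
4\,\Gamma(y_1,y_2)\geq(s_1+s_2)\,\Gamma(y_1,y_2)\geq h(u_1,t_1)+h(u_2,t_2)-2\cos\omega_0\;h(u,1).
$$
Let $\overline\Gamma(t_1,t_2)$ be the mean of $\Gamma$ when $(u_1,u_2)$ has law $\sigma\otimes\sigma$ conditioned on $\omega\in[\omega_0,2\omega_0]$. By rotational invariance, each of $u_1$, $u_2$ and $u$ then has law $\sigma$. Hence
$$
4\,\overline\Gamma(t_1,t_2)\geq H(t_1)+H(t_2)-2\cos\omega_0\;H(1)\qquad\text{on }A.
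$$
Put $J=\int_A\overline\Gamma\,\dd t_1\dd t_2$. Integrating over the subsets $[\cos\omega_0,1]^2$ and $(0,1)\times(2,3)$ of $A$ gives
$$
4J\geq2(1-\cos\omega_0)^3H(1)\qquad\text{and}\qquad4J\geq\int_0^1H(t)\,\dd t-2H(1).
$$
Together, these imply $J\gtrsim\int_0^1H(t)\,\dd t$.

In the coordinates $y=\theta/s$, $s>\|\theta\|_L$, the measure $\nu$ equals $d\kappa_d\vol(L)^{-1}s^{-d-1}\,\dd s\,\sigma(\dd\theta)$. Splitting the integral at $s=\|\theta\|_L+\eta$ and using the monotonicity of $h$, we find
$$
\E\,v(Y_1)\leq d\Big(\eta R^{d+2}\int_0^1H(t)\,\dd t+R^{d+1}H(1)\Big)\leq2dR^{d+2}\int_0^1H(t)\,\dd t.
$$
On the other hand, for $t\in(0,3)$ the density of $\nu$ with respect to $\dd t\,\sigma(\dd\theta)$ is at least $\eta(2R)^{-d}$. The event $\omega\in[\omega_0,2\omega_0]$ has $\sigma\otimes\sigma$-measure at least $\frac2\pi\omega_0^{d-1}$. Integrating~\eqref{eq:conditional} over the admissible pairs therefore gives
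$$
\E\big[b\,\ind_{\{F\geq3/4\}}\big]\gtrsim J\gtrsim\int_0^1H(t)\,\dd t\gtrsim\E\,v(Y_1),
$$
which is the second bound.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{theo:symmetric} and~\ref{theo:general}]
Choose as the origin a point of depth at least $\frac12-\varepsilon$, where $0\leq\varepsilon\leq\frac12-\frac1\eee$. This is possible by Lemma~\ref{lm:centre}. Under (b) we may take $\varepsilon\leq d^{-Cd}$, and for symmetric $\mu$ we take $\varepsilon=0$. Then $F\geq\frac12-\varepsilon$.

Put $m=n-d\geq1$. The function $w(t)=t^m-(1-t)^m$ is increasing on $[0,1]$, and
$$
w\big(\tfrac34\big)\geq\tfrac23\big(\tfrac34\big)^m,\qquad
w\big(\tfrac12-\varepsilon\big)\geq-2m\varepsilon\big(\tfrac12+\varepsilon\big)^{m-1}\geq-3m\varepsilon\big(\tfrac23\big)^m.
$$
Lemmas~\ref{lm:comparison} and~\ref{lm:key} now give
\begin{equation}\label{eq:final}
q_n(\mu)\geq q_n(L)+\binom nd\Big(\frac34\Big)^m\Big[\frac23\,d^{-C_0d}-3d^2\varepsilon\,m\Big(\frac89\Big)^m\Big]\,\E\,v(Y_1).
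\end{equation}
The sequence $m(8/9)^m$ is bounded and decays exponentially. So, if $C$ is a sufficiently large absolute constant, the square bracket is positive under either (a) or (b), and in particular for symmetric $\mu$. Inequality~\eqref{eq:main} follows from~\eqref{eq:groemer}.

If equality holds, then $L$ is an ellipsoid and the continuous function $v$ vanishes. Thus $g$ is affine, the map $T^{-1}(y)=y/g(y)$ is projective, and $\mu$ is a projective ellipsoid. We have already seen that projective ellipsoids give equality. For them $\varphi$ is affine on $\Omega$, and this is compatible with log-concavity or with central symmetry only if $\varphi$ is constant on $\Omega$. In that case $T$ is a dilation on $\Omega$, so $\mu$ is uniform on an ellipsoid.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
For a continuous function $\psi$ on $\bB^d$, let $\Psi(\psi)$ be the value of $q_n$ at the density proportional to $\eee^{\psi}$ on $\bB^d$. The functional $\Psi$ is smooth with respect to the supremum norm and invariant under rotations. In particular, $\Psi'(0)x_1=0$. Put $a=\Psi'(0)x_1^2$ and $a'=\Psi''(0)(x_1,x_1)$. Taylor's formula gives
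$$
\Psi\big(-\alpha\log(1+\varepsilon x_1)\big)-\Psi(0)=\frac{\varepsilon^2}2\,(\alpha a+\alpha^2a')+O(\varepsilon^3).
$$
For $\alpha=d+1$ the distribution is a projective ellipsoid, so the left-hand side vanishes. Hence $a'=-a/(d+1)$, and the coefficient of $\varepsilon^2/2$ equals $a\alpha(1-\frac\alpha{d+1})$. It remains to show that $a<0$.

Consider the even log-concave density proportional to $\eee^{-t\|x\|^2}$ on $\bB^d$, with $t\downarrow0$. We can take $\ell=0$, and then
$$
v(Tx)=1-\frac{\Phi(0)}{\Phi(x)}=\frac{t\|x\|^2}{d+2}+O(t^2).
$$
Inequality~\eqref{eq:final} in the symmetric case gives $\Psi(-t\|x\|^2)-\Psi(0)\geq ct$ for small $t$, where $c>0$ depends only on $n$ and $d$. By rotational invariance the left-hand side equals $-dat+O(t^2)$. Thus $a<0$.
\end{proof}

\end{document}
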